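# Optimal Padding for Chance-Constrained Via-Point Planning with Freely Chosen Scenarios of Static Obstacles

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners such as CC-VPSTO accept a trajectory if it collides in few of $N$ random scenarios. They pay for the sampling error with a *padding* in the risk of order at least $N^{-1/2}$. We determine how far this padding can be reduced when the scenarios, their weights and the threshold are chosen freely, and the guarantee must cover every trajectory.

We consider splines with $S$ via-points under velocity and acceleration limits, with $S$ and the limits above absolute constants. The obstacles are static balls whose centres have bounded densities. For one obstacle in dimension $n\in\{2,3\}$, the optimal worst-case padding is
$$\min\{S,N^{1/(2n)}\}^{1/2}\,N^{-(n+1)/(2n)}$$
up to logarithmic factors. With many via-points, this is $N^{-5/8}$ in the plane and $N^{-7/12}$ in space. Stratified sampling attains the rate, and no surrogate described by $N$ bits improves on it. With $m$ correlated obstacles and sufficiently many via-points, the optimum is $N^{-1/2-\Theta(1/m)}$.

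We also show that Beck's discrepancy exponent $2/3$ for planar convex sets drops to at most $5/8$ in the worst case over densities between $1/2$ and $3/2$.

## 1 Introduction

A robot that plans under uncertainty needs the collision probabilities of many candidate trajectories in a short time. A common solution is to fix $N$ scenarios and count those in which each candidate collides. The control rate limits $N$, so the count is inaccurate. The planner must therefore aim below the permitted risk $\eta$, and this *padding* costs performance.

Brudermüller et al. (2024) study this trade-off for their planner CC-VPSTO. Their binomial threshold has padding of order $N^{-1/2}$ and is valid for a trajectory chosen independently of the scenarios. Their Rademacher threshold is valid for all trajectories at once, with a larger padding. They observe that multimodal uncertainty seems to need more samples. As future work, they propose representative sample sets, possibly produced by learned models.

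We ask how much such a set can achieve. A lower bound faces three difficulties: *a)* the designer knows the distribution and may use any scenarios and weights; *b)* the count need not estimate the risk, but only fall on the correct side of one threshold; and *c)* the classical lower bounds on discrepancy do not give the right exponent.

We treat static ball-shaped obstacles with bounded densities, and guarantees that hold for all trajectories within sufficiently large kinodynamic limits. Our contributions are:

1. **The optimal padding for one obstacle**, up to logarithmic factors, for every number of via-points above a constant (Theorem 1 and Table 1).
2. **A lower bound for arbitrary surrogates** in terms of their description length, which covers learned models (Corollary 1).
3. **A limit for correlated obstacles.** With $m$ obstacles and enough via-points, the best improvement on the Monte Carlo exponent $1/2$ is $\Theta(1/m)$ (Theorem 2).
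4. **A consequence for discrepancy theory.** For planar convex sets, densities between $1/2$ and $3/2$ can be harder to approximate than the uniform density by a power of $N$ (Corollary 2).

| Workspace | $S\le N^{1/(2n)}$ | $S\ge N^{1/(2n)}$ |
|---|---|---|
| Plane ($n=2$) | $\sqrt S\,N^{-3/4}$ | $N^{-5/8}$ |
| Space ($n=3$) | $\sqrt S\,N^{-2/3}$ | $N^{-7/12}$ |

*Table 1. Optimal worst-case padding for one static obstacle, up to logarithmic factors.*

The lower bound rests on the following idea. A nearly straight path can swerve up or down in each of many short windows. A surrogate with small padding must be able to tell which swerves are riskier, wherever the path is placed. We show that this requires a constant fraction of the information in a density that varies at the scale of a swerve. A set of $N$ scenarios supplies only $O(N\log N)$ bits of it.

## 2 Related Work

Finite-sample guarantees for chance constraints mostly concern independent samples (Luedtke and Ahmed, 2008; Campi and Garatti, 2011). Lam and Qian (2019) reduce conservatism by validating only a low-dimensional path of solutions. We keep the guarantee for all trajectories and optimise the scenarios instead. The link between scenario selection and discrepancy appears in Henrion et al. (2009).

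For the uniform measure, the optimal discrepancy of balls and half-spaces is $N^{-(n+1)/(2n)}$ up to logarithms (Beck and Chen, 1987; Alexander, 1990). Brandolini et al. (2022) extend such lower bounds to other measures. This is the exponent we find for bounded $S$.

For planar convex sets and the uniform measure, the optimum lies between $N^{-2/3}$ (Schmidt, 1975) and $N^{-2/3}\log^4N$ (Beck, 1988). Our bound $N^{-5/8}$ exceeds Beck's upper bound, so its proof has to exploit a non-uniform density. Aistleitner et al. (2017) ask, for anchored boxes, whether any measure is harder to approximate than the uniform one. Corollary 2 answers the analogous question for convex sets among densities bounded above and below. It does not address boxes.

Our methods have several sources. Stratification along a Hilbert curve is due to Gerber and Chopin (2015) and He and Owen (2016), and our upper bound combines it with standard chaining. Our swerves have the parabolic scaling of curvelets (Candès and Donoho, 2004). Liberty et al. (2016) use encoding arguments to show that sampling is an essentially optimal sketch for conjunction queries, and Section 6 adapts that strategy to geometry. To our knowledge, the lower bounds with exponents $5/8$ and $7/12$, and the sharp dependence on $S$, are new.

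## 3 Problem Formulation

### 3.1 Preliminaries

Fix $n\in\{2,3\}$, a number of obstacles $m$, a risk level $\eta\in(0,1)$ and a bound $\Lambda\ge\Lambda_0$. Positive constants $c,C$ depend only on these quantities and may change from line to line. Throughout, $N\ge3$ and $S\ge S_0$. The absolute constants $\Lambda_0$ and $S_0$ are fixed in Section 5.1.

We use the trajectory representation of CC-VPSTO. Let $X_S$ be the set of $C^2$ cubic splines $q:[0,1]\to\mathbb R^n$ with $S$ equally spaced interior knots such that
$$q(0)=-30e_1,\quad q(1)=30e_1,\quad q'(0)=q'(1)=0,\quad \|q'\|_\infty,\|q''\|_\infty\le\Lambda .$$
Physical velocity and acceleration limits take this form when the duration is bounded.

A scenario $\delta=(p_1,\dots,p_m)$ lists the obstacle centres. The radii of robot and obstacle add up to one. Define the *swept set* and the constraint function by
$$T(q)=\{p:\operatorname{dist}(p,q)<1\},\qquad g(q,\delta)=1-\min_j\operatorname{dist}(p_j,q),$$
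where distances are to the image of $q$. Let $G_q=\mathbf 1_{g(q,\cdot)>0}$. Under a law $P$, the *risk* is $V(q)=P[G_q=1]$.

The class $\mathcal P_m$ consists of the laws under which each $p_j$ has a density at most $\Lambda$. The centres may be dependent.

### 3.2 Padding of a Surrogate Constraint

**Definition 1.** A *test* is a set $A\subseteq X_S$ of accepted trajectories. It has *padding* $\varepsilon$ for $P$ if
$$\{q:V(q)\le\eta-\varepsilon\}\subseteq A\subseteq\{q:V(q)\le\eta\}.$$
An *$N$-scenario test* has the form
$$A=\{q:s_N(q)\le k\},\qquad s_N(q)=\sum_{r=1}^N w_rG_q(\delta_r),$$
with arbitrary $\delta_r\in(\mathbb R^n)^m$ and arbitrary real $w_r$ and $k$. We set
$$\varepsilon_m^*(N,S)=\sup_{P\in\mathcal P_m}\inf\{\varepsilon:\text{some $N$-scenario test has padding $\varepsilon$ for }P\}.$$

Minimising any cost over such a test gives a feasible trajectory that is at least as good as every trajectory of risk at most $\eta-\varepsilon$. CC-VPSTO uses independent scenarios and $w_r=1$. The definition also covers importance sampling, quasi-Monte Carlo points and cubature rules with negative weights.

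### 3.3 Standard Tools

We use the following known results.

**(F1)** For compact $K\subset\mathbb R^n$ and $t\ge1$, the $r$-neighbourhoods of $K$ satisfy $\operatorname{vol}K_{tr}\le t^n\operatorname{vol}K_r$ (Kneser, 1951).

**(F2)** A bounded subset of $C^2([0,1],\mathbb R^n)$ has, for $u\le1$, a uniform $u$-net of log-cardinality $O(u^{-1/2})$ (Kolmogorov and Tikhomirov, 1959).

**(F3)** Suppose each of $Y_1,\dots,Y_M$ is a sum of independent centred variables bounded by $2$ and has variance at most $v$. Then $\mathbb E\max_i|Y_i|\le C(\sqrt{v\log2M}+\log2M)$. For vectors $\beta_1,\dots,\beta_M$ and uniform random signs $\omega$, we have $\mathbb E\max_i\beta_i\cdot\omega\le\max_i|\beta_i|\sqrt{2\log M}$ (Boucheron et al., 2013, Chapter 2).

**(F4)** A $k$-linear form in $k$ independent uniform sign vectors has expected absolute value at least $2^{-k/2}$ times the Euclidean norm of its coefficients. This is Khintchine's inequality (Szarek, 1976), iterated using Minkowski's inequality.

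**(F5)** Any $M$ semialgebraic subsets of $\mathbb R^n$ of bounded description complexity induce $O(M^n)$ membership patterns. By quantifier elimination, this applies to the swept sets of cubic arcs and rays. Any $M$ linear forms on $\mathbb R^N$ take at most $(2M+1)^N$ sign vectors (Basu et al., 2006).

By (F1), for $q\in X_S$ and $u\le1/4$,
$$\operatorname{vol}\{p:|\operatorname{dist}(p,q)-1|\le u\}\le Cu .$$
A union bound over the obstacles gives
$$P[\,|g(q,\delta)|\le u\,]\le Cu\qquad\text{for all }u>0,\ P\in\mathcal P_m. \tag{1}$$
The function $g$ is $1$-Lipschitz in each argument, so $|V(q)-V(\tilde q)|\le C\|q-\tilde q\|_\infty$.

## 4 Stratified Sample Average Approximation

We first show what a good choice of scenarios achieves. Let $D=nm$. Clipping all obstacle coordinates to $[-\Lambda-33,\Lambda+33]$ changes no collision and preserves (1). We may thus assume that $P$ is supported on a fixed cube $\mathcal Q\subset\mathbb R^D$. The uniform measure on $\mathcal Q$ also satisfies (1).

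The Hilbert curve $H:[0,1]\to\mathcal Q$ is surjective, maps the uniform measure to the uniform measure, and satisfies $|H(s)-H(t)|\le C|s-t|^{1/D}$ (He and Owen, 2016). Let $F^{-1}$ be the quantile function of $\min H^{-1}(\delta)$ under $P$. Draw independent $U_r$ uniformly from $((r-1)/N,r/N)$, and set
$$\delta_r=H(F^{-1}(U_r)),\qquad w_r=1 .$$
The laws of the $\delta_r$ average to $P$.

**Proposition 1.** *Let $h=N^{-1/D}$, $\kappa=\min\{S\log N,h^{-1/2}\}$ and $\bar\varepsilon=\sqrt{h\kappa/N}$. For every $P\in\mathcal P_m$,*
$$\mathbb E\sup_{q\in X_S}\left|\frac{s_N(q)}N-V(q)\right|\le C\bar\varepsilon .$$

By Markov's inequality, the threshold $k=N(\eta-C\bar\varepsilon/\beta)$ has padding $2C\bar\varepsilon/\beta$ with confidence $1-\beta$. In particular, $\varepsilon_m^*(N,S)\le C\bar\varepsilon$.

*Proof.* We start with the variance of $s_N(q)$ for a fixed $q$. We have $\delta_r\in H(I_r)$ for non-overlapping intervals $I_r\subseteq[0,1]$. Call $r$ *undecided* if $G_q$ is not constant on $H(I_r)$. In that case $|g(q,\cdot)|\le C|I_r|^{1/D}$ throughout $H(I_r)$.

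By (1) for $P$, at most $CNh$ undecided indices have $|I_r|^{1/D}\le h$. By (1) for the uniform measure, the undecided intervals with $2^jh<|I_r|^{1/D}\le2^{j+1}h$ have total length at most $C2^jh$. There are therefore at most $C(2^jh)^{1-D}$ of them. Summing over $j\ge0$ and using $h^{1-D}=Nh$ gives
$$\operatorname{Var}s_N(q)\le CNh. \tag{2}$$

Next we apply chaining. Since $D\ge2$, we have $\kappa\le Nh$, and so $1/N\le\bar\varepsilon\le h$. Put $u_j=2^{-j}h$ for $0\le j\le J$, where $\bar\varepsilon/2<u_J\le\bar\varepsilon$. By (F2), or by discretising each cubic piece, $X_S$ has a $u_j$-net of log-cardinality at most
$$\mathcal E_j=C\min\{S\log N,u_j^{-1/2}\}\le C2^{j/2}\kappa .$$
We also have $\mathcal E_j\le CNu_j$. If $\kappa=S\log N$, this follows from $\kappa\le N\bar\varepsilon$. Otherwise it follows from $\bar\varepsilon=N^{-1/2}h^{1/4}\ge N^{-2/3}$.

Let $\pi_jq$ be a nearest net point and put $Y=s_N-NV$. The indicators of $\pi_jq$ and $\pi_{j-1}q$ differ only where $|g(\pi_jq,\cdot)|\le3u_j$. Hence $Y(\pi_jq)-Y(\pi_{j-1}q)$ has variance at most $CNu_j$. Applying (F3) at each level, with (2) at level zero, yields
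$$\mathbb E\sup_q|Y(\pi_Jq)|\le C\sum_{j=0}^J\sqrt{Nu_j\mathcal E_j}\le C\sqrt{Nh\kappa}=CN\bar\varepsilon .$$
Finally,
$$|Y(q)-Y(\pi_Jq)|\le\#\{r:|g(\pi_Jq,\delta_r)|\le u_J\}+CNu_J .$$
By (1) and (F3), the expected supremum of the right-hand side is at most $CNu_J\le CN\bar\varepsilon$. ∎

## 5 Optimal Padding for a Single Obstacle

We now show that stratification cannot be improved by more than logarithmic factors. Section 5.1 applies to every $m$. In the rest of the section, $m=1$.

### 5.1 A Family of Swerving Trajectories

Rescale the phase to $s\in[-30,30]$, so that the knots are $\varsigma=60/(S+1)$ apart. Take an integer $1\le B\le S/480$. Choose a multiple $\ell$ of $4\varsigma$ and a height $h$ such that
$$\frac1{2B}\le\ell\le\frac1B,\qquad 0<h\le\min\{\ell^2,1/100\}. \tag{3}$$
Let $[t_i,t_i+\ell]$, for $i=1,\dots,B$, be consecutive *windows* starting at the first non-negative knot. They lie in $[0,1.2]$.

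Let $\phi$ be a fixed positive multiple of the cubic B-spline with knots $0,\frac14,\frac12,\frac34,1$, scaled so that $|\phi|,|\phi'|,|\phi''|\le1/100$. For $x\in\{\pm1\}^B$, define
$$\gamma_x(s)=se_1+h\sum_{i=1}^Bx_i\,\phi\!\left(\frac{s-t_i}\ell\right)e_n,\qquad s\in\mathbb R .$$
We write points as $p=te_1+(1+hy)\theta$, where $\theta\perp e_1$ is a unit vector and $y\ge-1/h$. Let $\theta_n=\theta\cdot e_n$.

**Proposition 2.** *There is a $C^2$ function $a(\tau,z)$ on $\mathbb R\times[-1,1]$, with derivatives up to order two bounded by an absolute constant, such that:*

*i) If $t=t_i+\ell\tau$ with $\tau\in[0,1]$, then $p\in T(\gamma_x)$ if and only if $y<a(\tau,x_i\theta_n)$. If $t$ lies in no window, the condition is $y<0$.*

*ii) We have $|a|\le1/100$, and $a=0$ for $\tau\notin(0,1)$. Moreover, $a\le0$ for $z\le0$, and $a\ge\phi(\tau)/4$ for $z\ge1/2$.*

The proof is in the Appendix. The proposition says that each swerve affects only its own slab. Changing $x_i$ from $-1$ to $1$ adds $\psi_i(p)=\psi(p-t_ie_1)$ to the indicator of $T(\gamma_x)$, where
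$$\psi(p)=\mathbf 1_{y<a(t/\ell,\theta_n)}-\mathbf 1_{y<a(t/\ell,-\theta_n)} .$$
By reflection symmetry, $\int\psi=0$. Also, $\psi=1$ on
$$O=\{p:\theta_n\ge1/2,\ 0<y<\phi(t/\ell)/4\},\qquad \operatorname{vol}O\ge ch\ell. \tag{4}$$

**Completion to trajectories.** Call a rigid motion $\rho$ *small* if $|\rho(p)-p|\le1/10$ whenever $|p|\le10$. Fix three smooth functions:

- $\chi_0$ is non-decreasing, equals $s$ on $[-20,20]$, and equals $\pm30$ for $\pm s\ge29$.
- $\chi_1$ takes values in $[0,1]$, equals one on $[-7,7]$, and vanishes outside $[-8,8]$.
- $\chi_2$ takes values in $[0,1]$, equals one on $[11,19]$, and vanishes outside $[10,20]$.

For small $\rho$ and $v\in[0,3]$, put
$$f(s)=\chi_0(s)e_1+\chi_1(s)\big(\rho(se_1)-se_1\big)+v\chi_2(s)e_n .$$
Let $Qf$ be the uniform cubic spline whose B-spline coefficients are the values of $f$ at its knots. This is Schoenberg's operator. It does not increase the suprema of the first two derivatives, and it reproduces $f$ wherever $f$ is affine within two knot spacings (de Boor, 2001).

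For $S\ge S_0\ge480$, we can take the knots of $Qf$ to be an equally spaced subset of our knots, extended beyond $[-30,30]$. We choose a spacing of small constant order, at most $1/20$, so that $|Qf-f|\le1/10$. Define
$$q_{\rho,x,v}(s)=Qf(s)+\rho(\gamma_x(s))-\rho(se_1).$$
Since $h\le\ell^2$, this trajectory belongs to $X_S$ once $\Lambda_0\ge1$ is a large enough absolute constant. It consists of at most $CB$ cubic arcs.

On $[-6,6]$ it equals $\rho\circ\gamma_x$. Elsewhere both curves have norm greater than $5$. Thus a point with $|p|\le4$ lies in $T(q_{\rho,x,v})$ exactly when it lies in $\rho T(\gamma_x)$. The swerves do not affect points with $|p|>4$. Consequently, on all of $\mathbb R^n$,
$$\mathbf 1_{T(q_{\rho,x,v})}=\mathbf 1_{T(q_{\rho,-\mathbf 1,v})}+\sum_{i:\,x_i=1}\psi_i\circ\rho^{-1}. \tag{5}$$

**Adjusting the risk.** The parameter $v$ lets us move any of these trajectories to the decision threshold. Let $\nu$ place all obstacles at one uniformly distributed point of the unit ball around $15e_1$. The risk of $q_{\rho,x,v}$ under $\nu$ is a continuous function $V_\nu(v)$ of $v$ alone, with $V_\nu(0)=1$ and $V_\nu(3)=0$.

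Let $\mu$ be a law under which all obstacles lie in $\{|p|\le4\}$. The risk $V_\mu(\rho,x)$ under $\mu$ does not depend on $v$. For a constant $0<\lambda\le\frac12\min\{\eta,1-\eta\}$, set $P_\mu=\lambda\mu+(1-\lambda)\nu$. Then
$$V(q_{\rho,x,v})=\lambda V_\mu(\rho,x)+(1-\lambda)V_\nu(v).$$

**Proposition 3.** *For $0<\varepsilon\le\lambda$, there is a set $\mathcal V\subset[0,3]$ of size at most $2/\varepsilon$ such that the following hold.*

*i) Let two tests have padding $\varepsilon$ for $P_\mu$ and $P_{\mu'}$, respectively. If they agree on $q_{\rho,x,v}$ for all $v\in\mathcal V$, then $|V_\mu(\rho,x)-V_{\mu'}(\rho,x)|\le2\varepsilon/\lambda$.*

*ii) Let an $N$-scenario test have padding $\varepsilon$ for $P_\mu$. If $s_N(q_{\rho,x,v})\le s_N(q_{\rho,x',v})$ for all $v$, then $V_\mu(\rho,x)\le V_\mu(\rho,x')+2\varepsilon/\lambda$.*

*Proof.* Choose $\mathcal V$ so that $(1-\lambda)V_\nu(v)$ runs through the multiples of $\varepsilon$ in $[0,1-\lambda]$. For every $\mu,\rho,x$, some $v\in\mathcal V$ then gives a risk in $(\eta-2\varepsilon,\eta-\varepsilon]$.

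For i), choose this $v$ for $\mu'$. Both tests accept the trajectory, so its risk under $P_\mu$ is at most $\eta$. Subtract the two risks, and then exchange $\mu$ and $\mu'$.

For ii), choose this $v$ for $x'$. The test accepts $q_{\rho,x',v}$ and therefore also $q_{\rho,x,v}$. The latter thus has risk at most $\eta$, and we subtract again. ∎

### 5.2 A Family of Multimodal Densities

Let $\Theta$ be a smooth radial function supported in $\{|p|<1/2\}$, with $\int\Theta=0$ and $|\Theta|\le1/2$. Put
$$Z=\{j\in\mathbb Z^n:|hj|\le3\},\qquad u_\omega(p)=\sum_{j\in Z}\omega_j\,\Theta(p/h-j).$$
For $\omega\in\{\pm1\}^Z$, let $\mu_\omega$ have density $(1+u_\omega)/v_4$ on $\{|p|\le4\}$, where $v_4$ is the volume of that ball. We abbreviate $V_{\mu_\omega}$ to $V_\omega$ and $P_{\mu_\omega}$ to $P_\omega$. The density of $P_\omega$ is at most one, so $P_\omega\in\mathcal P_1$.

We place the path at random by $\rho(p)=Rp+b$. Here $R$ is a uniform rotation conditioned on $\|R-I\|\le1/200$. The vector $b$ is uniform in an axis-parallel cube with a corner at the origin, whose side is a multiple of $h$ in $[1/100,1/50]$. This motion is small.

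Let $i$ be a uniform window, with $R,b,i$ independent. Define $\alpha=\alpha(\rho,i)\in\mathbb R^Z$ by
$$\alpha_j=\int\psi_i(\rho^{-1}p)\,\Theta(p/h-j)\,dp .$$
By (5) and $\int\psi=0$,
$$V_\omega(\rho,x)=\text{(a term independent of $x$)}+\frac1{2v_4}\sum_{i=1}^Bx_i\,\alpha(\rho,i)\cdot\omega. \tag{6}$$

**Proposition 4.** *The function $\Theta$ can be chosen, independently of $h$ and $\ell$, so that*
$$\mathbb E|\alpha|\ge c\sqrt{\ell h^{n+1}},\qquad \mathbb E(\alpha\cdot\omega)^2\le C\ell h^{2n+1}|\omega|^2\quad\text{for all }\omega\in\mathbb R^Z .$$

The proof is in the Appendix. Since $|Z|$ is of order $h^{-n}$, the two bounds say that $\alpha$ is spread over a constant fraction of all directions in $\mathbb R^Z$.

A *rule* is a measurable map $\rho\mapsto\sigma(\rho)\in\{\pm1\}^B$, regarded as a guess of the riskiest swerves. Its *loss* is
$$\mathcal L(\sigma,\omega)=\mathbb E\Big[\max_xV_\omega(\rho,x)-V_\omega(\rho,\sigma(\rho))\Big].$$

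**Proposition 5.** *There is $c_1>0$ with the following property. For every family $\mathcal S$ of rules with $\log|\mathcal S|\le c_1h^{-n}$, some $\omega\in\{\pm1\}^Z$ satisfies*
$$\min_{\sigma\in\mathcal S}\mathcal L(\sigma,\omega)\ge c\sqrt{Bh^{n+1}} .$$

*Proof.* Let $\beta_\sigma=\mathbb E[\sigma_i(\rho)\alpha(\rho,i)]$. By (6),
$$\mathcal L(\sigma,\omega)=\frac B{2v_4}\big(\mathbb E|\alpha\cdot\omega|-\beta_\sigma\cdot\omega\big).$$
Take $\omega$ uniformly at random. By (F4) and Proposition 4, the first term in the bracket has mean at least $c\sqrt{\ell h^{n+1}}$.

By Cauchy–Schwarz and Proposition 4, $|\beta_\sigma|\le C\sqrt{\ell h^{2n+1}}$. Hence (F3) bounds the mean of $\max_\sigma\beta_\sigma\cdot\omega$ by $C\sqrt{c_1\ell h^{n+1}}$.

For small $c_1$, the mean of $\min_\sigma\mathcal L(\sigma,\omega)$ is therefore at least $cB\sqrt{\ell h^{n+1}}$. The claim follows from $\ell\ge1/(2B)$. ∎

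In the three applications below we take
$$B=\min\{\lfloor S/480\rfloor,\lfloor h^{-1/2}/2\rfloor\}, \tag{7}$$
which is compatible with (3) for small $h$.

### 5.3 The Optimal Padding

**Theorem 1.** *Let $S_N=\min\{S,N^{1/(2n)}\}$. In the setting of Section 3 with one obstacle,*
$$c\sqrt{S_N}\,(N\log N)^{-\frac{n+1}{2n}}\ \le\ \varepsilon_1^*(N,S)\ \le\ C\sqrt{S_N\log N}\;N^{-\frac{n+1}{2n}} .$$

*Proof.* The upper bound follows from Proposition 1. For the lower bound, take $h=c_2(N\log N)^{-1/n}$ with $c_2$ small, and take $B$ as in (7). Then $B\ge cS_N$.

*Each test gives a rule.* Choose a set of at most $h^{-C}$ small motions that approximates every small motion to within $h^3$ on $\{|p|\le10\}$. Let $\rho\mapsto\tilde\rho$ be a measurable rounding to this set. To a test with scenarios $\delta_r\in\mathbb R^n$ and weights $w_r$, associate the rule
$$\sigma_i(\rho)=\operatorname{sgn}\sum_{r=1}^Nw_r\,\psi_i(\tilde\rho^{-1}\delta_r),\qquad \operatorname{sgn}0=1 .$$

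*There are few such rules.* There are $M\le h^{-C}$ pairs $(\tilde\rho,i)$. Each $\psi_i\circ\tilde\rho^{-1}$ is a difference of two indicators. Both belong to swept sets of curves made of two rays and four cubic arcs. By (F5), a point produces at most $CM^n$ vectors of values under these $M$ functions.

Once the vectors of all $N$ scenarios are fixed, varying the weights produces at most $(2M+1)^N$ rules. The family $\mathcal S$ of all associated rules thus satisfies
$$\log|\mathcal S|\le CN\log(1/h)\le c_1h^{-n},$$
provided $c_2$ is small. Let $\omega$ be given by Proposition 5.

*Small padding implies small loss.* Suppose an $N$-scenario test has padding $\varepsilon$ for $P_\omega$. We may assume $\varepsilon\le\lambda$, since the claim is immediate otherwise. By (5), the pattern $\sigma(\rho)$ maximises $s_N(q_{\tilde\rho,x,v})$ over $x$, for every $v$. By Proposition 3 ii), it maximises $V_\omega(\tilde\rho,\cdot)$ to within $2\varepsilon/\lambda$.

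Replacing $\tilde\rho$ by $\rho$ changes each risk by at most $Ch^3$. Therefore
$$c\sqrt{Bh^{n+1}}\le\mathcal L(\sigma,\omega)\le2\varepsilon/\lambda+Ch^3 .$$
Since $\sqrt{Bh^{n+1}}\ge h^2$, the last term can be absorbed when $c_2$ is small. This gives $\varepsilon\ge c\sqrt{Bh^{n+1}}$, as required. ∎

### 5.4 Arbitrary Surrogates

A learned model with $L$ bits of parameters selects one of at most $2^L$ tests. The same argument applies to it, whatever computation the model performs.

**Corollary 1.** *Let $L\ge1$. For every family of at most $2^L$ tests, there is $P\in\mathcal P_1$ for which no member has padding*
$$c\,\min\{S,L^{1/(2n)}\}^{1/2}L^{-(n+1)/(2n)} .$$

*Proof.* Take $h=c_2L^{-1/n}$ with $c_2$ small, and $B$ as in (7). Suppose each $P_\omega$ is served by a member with padding $\varepsilon\le\lambda$. For each member $A$ that is used, select one $\omega_A$ that it serves. Let $\sigma_A(\rho)$ maximise $V_{\omega_A}(\rho,\cdot)$.

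If $A$ also serves $\omega$, then Proposition 3 i) gives $|V_\omega-V_{\omega_A}|\le2\varepsilon/\lambda$ everywhere. Hence $\mathcal L(\sigma_A,\omega)\le4\varepsilon/\lambda$. Proposition 5 now yields $\varepsilon\ge c\sqrt{Bh^{n+1}}$. ∎

### 5.5 Relationship to the Discrepancy of Convex Sets

**Corollary 2.** *For every $N\ge3$, there is a probability measure $\bar\mu$ on $[0,1]^2$ with density between $1/2$ and $3/2$ such that all $p_1,\dots,p_N\in[0,1]^2$ satisfy*
$$\sup_{K\text{ convex}}\left|\frac{\#\{r:p_r\in K\}}N-\bar\mu(K)\right|\ge c\,(N\log N)^{-5/8}.$$

For the uniform density, Beck (1988) achieves $O(N^{-2/3}\log^4N)$.

*Proof.* Take $n=2$ and $h=c_2(N\log N)^{-1/2}$. Take $S$ so large that (7) gives $B=\lfloor h^{-1/2}/2\rfloor$.

By Proposition 2, the two boundary curves of $T(\gamma_x)$ are graphs with slope $O(\sqrt h)$ and bounded second derivative. Hence $\rho T(\gamma_x)$ lies between two graphs whose second derivatives are bounded by a constant $C_0$. The area-preserving map $(t,z)\mapsto(t,z+C_0t^2)$ sends both epigraphs to convex sets.

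Compose this map with a fixed similarity to obtain a map $\Xi$ that sends $\{|p|\le4\}$ into the unit square. Each $\Xi(\rho T(\gamma_x))$ is a difference of two nested convex sets. Let $\bar\mu_\omega$ have density $1+u_\omega\circ\Xi^{-1}$ on the square.

Suppose every $\bar\mu_\omega$ admits $N$ points with discrepancy at most $\varepsilon$. Testing a singleton shows that $\varepsilon\ge1/N$. Round the points to the grid of mesh $1/N$. Comparing a convex set with its inner and outer parallel sets shows that the discrepancy remains at most $C\varepsilon$.

There are at most $(N+1)^{2N}$ rounded point sets. If $\omega$ and $\omega'$ share one, then $|V_\omega-V_{\omega'}|\le C\varepsilon$ everywhere, because $\Xi$ has constant Jacobian. As in Corollary 1, we obtain at most $(N+1)^{2N}$ rules such that every $\omega$ has loss at most $C\varepsilon$ under one of them. Proposition 5 gives $\varepsilon\ge c\sqrt{Bh^3}\ge ch^{5/4}$. ∎

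## 6 Correlated Obstacles

For one obstacle, choosing the scenarios well gains a power of $N$. With correlated obstacles, the exponent of this gain tends to zero as their number grows.

**Theorem 2.** *Fix $m\ge2$. In the setting of Section 3, if $S\ge CN^{1/(m+1)}$, then*
$$c\,N^{-\frac12-\frac1{m+1}}\ \le\ \varepsilon_m^*(N,S)\ \le\ C\,N^{-\frac12-\frac1{4nm}} .$$
*The upper bound holds for every $S$.*

*Proof.* The upper bound follows from Proposition 1, since $\kappa\le h^{-1/2}$.

For the lower bound, let $d=\lceil C_1N^{1/(m+1)}\rceil$ with $C_1$ large. Use $B=md$ windows and $h=\ell^2$. Label the windows $(r,i)\in[m]\times[d]$. Let $J=\lfloor1/(10h)\rfloor$, which is of order $d^2$. For $j\in[J]$, define
$$\rho_j(p)=p+jhe_n,\qquad O_{j,r,i}=\rho_j(O+t_{r,i}e_1),$$
with $O$ as in (4). We call $j$ the *layer*.

*The layers do not interfere.* Shift a point of $O$ along $e_n$ by at most $1/10$ in either direction. Its last coordinate stays at least $0.4$, and its distance from the axis stays at most $1.2$. That distance therefore changes monotonically, at rate at least $1/3$.

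It follows that, in the coordinates of layer $j$, all points of $O_{j',r,i}$ with $j'\ne j$ have $|y|>1/4$. So the sets $O_{j,r,i}$ are disjoint. By Proposition 2, whether $q_{\rho_j,x,v}$ hits a point of another layer does not depend on $x$. It hits a point of $O_{j,r,i}$ exactly when $x_{r,i}=1$.

*The laws.* For $\omega\in\{0,1\}^{[J]\times[d]^m}$, define $\mu_\omega$ as follows. Draw $(j,\mathbf i)$ uniformly. If $\omega_{j,\mathbf i}=1$, place obstacle $r$ uniformly in $O_{j,r,i_r}$ for every $r$. Otherwise place each obstacle uniformly in the ball of radius $1/2$ around $3e_n$, which these trajectories never hit.

By (4), each marginal density is at most $C/(Jdh\ell)+C\le C$. Thus $P_{\mu_\omega}\in\mathcal P_m$ for a sufficiently small constant $\lambda$. With $z_{r,i}=\mathbf 1_{x_{r,i}=-1}$,
$$V_{\mu_\omega}(\rho_j,x)=V_{\mu_\omega}(\rho_j,\mathbf 1)-\frac1{Jd^m}\sum_{\mathbf i}\omega_{j,\mathbf i}\prod_{r=1}^mz_{r,i_r}. \tag{8}$$

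*Many laws are far apart.* The Gilbert–Varshamov bound gives at least $e^{Jd^m/8}$ vectors $\omega$, any two of which differ in at least a quarter of their entries. For such a pair $\omega,\omega'$, some layer $j$ contains at least $d^m/4$ differences. Consider the form
$$\Phi(z)=\sum_{\mathbf i}(\omega_{j,\mathbf i}-\omega'_{j,\mathbf i})\prod_rz_{r,i_r}.$$
Let $k_i\le d^{m-1}$ be the number of its nonzero coefficients with $i_1=i$. Choose $z_2,\dots,z_m$ as random sign vectors, and then choose the signs $z_1$ optimally. By (F4),
$$\max_{z\in\{\pm1\}^{md}}|\Phi(z)|\ge c\sum_i\sqrt{k_i}\ge c\,d^{-(m-1)/2}\sum_ik_i\ge c\,d^{(m+1)/2}.$$
Every sign vector is a difference of two $0/1$ vectors, so restricting to $0/1$ vectors loses a factor of at most $2^m$. By (8), some $x$, possibly $x=\mathbf 1$, satisfies
$$|V_{\mu_\omega}(\rho_j,x)-V_{\mu_{\omega'}}(\rho_j,x)|\ge c\,d^{-(m+3)/2}.$$

Set $\varepsilon=c_3d^{-(m+3)/2}$ with $c_3$ small. By Proposition 3 i), tests with padding $\varepsilon$ for these laws are pairwise distinct on
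$$\mathcal X=\{q_{\rho_j,x,v}:j\in[J],\ x\in\{\pm1\}^B,\ v\in\mathcal V\},\qquad|\mathcal X|\le e^{Cd}.$$

*There are few tests.* By (5), the collisions of a point on $\mathcal X$ are determined by its values under the $\psi_{r,i}\circ\rho_j^{-1}$ and its membership in the sets $T(q_{\rho_j,-\mathbf 1,v})$. These involve at most $d^C$ arcs and rays. By (F5), a scenario therefore has at most $d^C$ collision patterns on $\mathcal X$.

For fixed patterns, the weights and threshold give at most $(2|\mathcal X|+1)^{N+1}$ tests on $\mathcal X$. Altogether, $N$-scenario tests have at most $e^{CNd}$ restrictions to $\mathcal X$.

If each of the laws had an $N$-scenario test with padding $\varepsilon$, we would obtain $CNd\ge Jd^m/8\ge cd^{m+2}$. This is false for large $C_1$. Hence $\varepsilon_m^*(N,S)\ge c_3d^{-(m+3)/2}$, which is the stated bound. ∎

*Remark 1.* Independent obstacles can be handled separately. In that case $V=1-\prod_j(1-V_j)$, where $V_j$ is the risk from obstacle $j$. Applying Proposition 1 to each $V_j$ gives a product-form surrogate whose error is at most $m$ times the single-obstacle bound.

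## 7 Discussion and Future Work

Representative scenarios do improve on the thresholds of Brudermüller et al. (2024) in the setting studied here. For a fixed number of static obstacles, stratification certifies all trajectories with an asymptotically smaller padding than the binomial threshold uses for one. It requires the quantile function of Section 4, which is more than sampling access. For one obstacle, more elaborate designs improve the worst case by logarithmic factors at most.

The results also describe the cost of via-points. The optimal padding grows like $\sqrt S$ until $S$ reaches $N^{1/(2n)}$. Beyond that point, the acceleration limit prevents further growth.

The lower bounds have a definite scope. They concern one surrogate that serves all trajectories, so they do not restrict a validation step designed for a candidate that has already been chosen. The hard densities depend on $N$ and have many modes, and a fixed Gaussian may admit a faster rate. Collisions are checked in continuous time. We have not optimised the constants and make no numerical claim at sample sizes such as $N=100$.

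Two gaps remain: the logarithmic factors in Theorem 1, and the exact exponent for each $m\ge2$ in Theorem 2.

## 8 Conclusion

We have determined, up to logarithms, the smallest worst-case padding with which $N$ freely chosen scenarios can certify all acceleration-limited via-point trajectories against one static obstacle with bounded density. With many via-points it is $N^{-5/8}$ in the plane and $N^{-7/12}$ in space, and stratified sampling attains it. No exponent better than the Monte Carlo value $1/2$ holds for all numbers of correlated obstacles and via-points.

## Appendix: Additional Proofs

### A.1 Proof of Proposition 2

The curve $\gamma_x$ is a displacement of the axis by at most $h/100$. Points with $y<-1/100$ are therefore inside its swept set, and points with $y>1/100$ are outside. It suffices to consider $|y|\le1/4$.

Write $\gamma_x(s)=se_1+hf(s)e_n$. Then
$$|p-\gamma_x(s)|^2-1=(t-s)^2+h\big[2y+hy^2-2(1+hy)\theta_nf(s)+hf(s)^2\big].$$
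The second $s$-derivative of the bracket is at most $\ell^{-2}$ in absolute value. Since $h\le\ell^2$, the whole expression is strictly convex in $s$.

Outside the interiors of the windows, $f=f'=0$ and the derivative of the expression is $2(s-t)$. The minimiser thus lies in the same window as $t$, and equals $t$ if $t$ lies in no window. In the latter case, the minimum is negative exactly when $y<0$.

In window $i$, with $z=x_i\theta_n$, the minimum equals $hM(\tau,y,z)$, where
$$M(\tau,y,z)=\min_{\tau'\in\mathbb R}\Big[\frac{\ell^2}h(\tau-\tau')^2+W(\tau',y,z)\Big],$$
$$W(\tau',y,z)=2y+hy^2-2(1+hy)z\phi(\tau')+h\phi(\tau')^2 .$$
The minimiser solves
$$\tau'+\frac h{2\ell^2}\,\partial_1W(\tau',y,z)=\tau .$$
As $|\partial_1^2W|\le1$, it is a $C^1$ function of $(\tau,y,z)$ with uniformly bounded derivatives. The gradient of $M$ equals the gradient of $W$ at the minimiser. Hence $M$ is $C^2$ with uniformly bounded derivatives.

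Furthermore, $\partial_yM=2+2hy-2hz\phi(\tau')\ge1$. The implicit function theorem gives a unique zero $y=a(\tau,z)$ with the stated regularity. By the first paragraph, $|a|\le1/100$. This proves i).

For $\tau\notin(0,1)$, the minimiser is $\tau'=\tau$, and so $a=0$. For $z\le0$, we have $W(\cdot,0,z)\ge0$, and so $a\le0$. For $z\ge1/2$, take $\tau'=\tau$ and $y=\phi(\tau)/4$. Then $M\le-\phi/2+2\phi^2\le0$, and so $a\ge\phi(\tau)/4$. ∎

### A.2 Proof of Proposition 4

We use $\hat f(\xi)=\int f(p)e^{-\mathrm i\xi\cdot p}\,dp$ and write $\xi=(\xi_1,\xi')$.

**Step 1: spherical averages.** Let $\Sigma(r)$ be the average of $|\hat\psi|^2$ over $|\xi|=r$. We claim that
$$\Sigma(r)\le Ch^2\ell\,r^{1-n}(1+hr)^2. \tag{9}$$
In the coordinates of Section 5.1,
$$\hat\psi(\xi)=h\ell\int_0^1e^{-\mathrm i\ell\xi_1\tau}\int_{\mathbb S^{n-2}}e^{-\mathrm i\xi'\cdot\theta}A(\tau,\theta)\,d\theta\,d\tau,$$
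$$A(\tau,\theta)=\int_{a(\tau,-\theta_n)}^{a(\tau,\theta_n)}e^{-\mathrm ihy\,\xi'\cdot\theta}(1+hy)^{n-2}\,dy .$$
For $n=2$, the integral over $\theta$ is a sum of two terms.

By Proposition 2, $A$ vanishes at $\tau=0$ and $\tau=1$. Both $A$ and $\partial_\tau A$ are bounded by $C$. For $n=3$, their derivatives along the circle are bounded by $C(1+hr)$. In that case, van der Corput's lemma (Stein, 1993, Chapter VIII) gives, for any $C^1$ function $A_0$,
$$\Big|\int_{\mathbb S^1}e^{-\mathrm i\xi'\cdot\theta}A_0(\theta)\,d\theta\Big|\le C|\xi'|^{-1/2}\|A_0\|_{C^1}.$$
We estimate $\hat\psi$ directly, and again after one integration by parts in $\tau$. In both dimensions this yields
$$|\hat\psi(\xi)|^2\le Ch^2\ell^2(1+hr)^2(1+\ell|\xi_1|)^{-2}|\xi'|^{2-n}.$$
On the sphere of radius $r$, the coordinate $\xi_1$ has density a constant times $r^{2-n}|\xi'|^{n-3}$. Hence
$$\Sigma(r)\le Ch^2\ell^2(1+hr)^2r^{2-n}\int_{-r}^r\frac{d\xi_1}{(1+\ell|\xi_1|)^2\sqrt{r^2-\xi_1^2}} .$$
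The range $|\xi_1|\le r/2$ contributes at most $C/(\ell r)$ to the integral. The remainder contributes at most $\pi(1+\ell r/2)^{-2}\le C/(\ell r)$. This proves (9).

**Step 2: the energy of $\psi$ lies at frequency $1/h$.** By (4) and Plancherel's theorem, $\int|\hat\psi|^2\ge ch\ell$. Let $K\ge1$. By (9), the region $h|\xi|<1/K$ contributes at most $Ch\ell/K$.

The function $\psi$ takes values in $\{0,\pm1\}$. It jumps only across the two lateral surfaces $y=a(t/\ell,\pm\theta_n)$ with $0\le t\le\ell$, whose area is at most $C\ell$. Its total variation is thus at most $C\ell$, and
$$\|\psi(\cdot+b)-\psi\|_2^2\le2\|\psi(\cdot+b)-\psi\|_1\le C\ell|b| .$$
Average this inequality over a centred Gaussian $b$ with covariance $(h/K)^2I$, and apply Plancherel's theorem. We obtain
$$\int\big(1-e^{-h^2|\xi|^2/(2K^2)}\big)|\hat\psi(\xi)|^2\,d\xi\le Ch\ell/K .$$
So the region $h|\xi|>K$ also contributes at most $Ch\ell/K$. For a large absolute constant $K$,
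$$\int_{1/K\le h|\xi|\le K}|\hat\psi|^2\,d\xi\ge ch\ell. \tag{10}$$

**Step 3: choice of $\Theta$.** Take a smooth radial probability density supported in $\{|p|<1/(2K)\}$. Its Fourier transform is at least $1/2$ on $\{|\zeta|\le K\}$. Let $\Theta$ be a small constant multiple of its Laplacian.

Then $\Theta$ meets the requirements of Section 5.2. Its Fourier transform decays rapidly and satisfies $|\hat\Theta(\zeta)|\le C|\zeta|^2$. It also satisfies $|\hat\Theta(\zeta)|\ge c$ for $1/K\le|\zeta|\le K$.

**Step 4: the lower bound.** The function $\psi_i\circ\rho^{-1}$ is supported in $\{|p|\le2\}$. We may therefore sum $\alpha_j^2$ over all $j\in\mathbb Z^n$. The translation $b$ is uniform modulo $h\mathbb Z^n$, and $\Theta$ is radial. For fixed $R$ and $i$, Plancherel's theorem and (10) give
$$\mathbb E_b|\alpha|^2=h^{-n}\|\Theta(\cdot/h)*\psi\|_2^2=\frac{h^n}{(2\pi)^n}\int|\hat\Theta(h\xi)|^2|\hat\psi(\xi)|^2\,d\xi\ge c\ell h^{n+1}.$$

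The $3h$-neighbourhood of the support of $\psi$ has volume at most $Ch\ell$. Thus at most $C\ell h^{1-n}$ coordinates of $\alpha$ are nonzero, and each has absolute value at most $h^n$. It follows that $|\alpha|^2\le C\ell h^{n+1}$ always. Therefore
$$\mathbb E|\alpha|\ge\frac{\mathbb E|\alpha|^2}{\sup|\alpha|}\ge c\sqrt{\ell h^{n+1}} .$$

**Step 5: the upper bound.** We have $\alpha\cdot\omega=\int(\psi_i\circ\rho^{-1})\,u_\omega$. The law of $(R,b)$ is at most a constant times the product of Haar measure and Lebesgue measure. Applying Plancherel's theorem in $b$ and averaging over all rotations gives
$$\mathbb E(\alpha\cdot\omega)^2\le C\int|\hat u_\omega(\xi)|^2\,\Sigma(|\xi|)\,d\xi .$$
Here $\hat u_\omega(\xi)=h^n\hat\Theta(h\xi)\,\Omega(h\xi)$, with $\Omega(\zeta)=\sum_j\omega_je^{-\mathrm i\zeta\cdot j}$. Substituting $\zeta=h\xi$ and using (9), we bound the right-hand side by
$$C\ell h^{2n+1}\int|\Omega(\zeta)|^2\,|\hat\Theta(\zeta)|^2|\zeta|^{1-n}(1+|\zeta|)^2\,d\zeta .$$
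By Step 3, the factor multiplying $|\Omega|^2$ is bounded and rapidly decreasing. The integral of $|\Omega|^2$ over each period cube equals $(2\pi)^n|\omega|^2$. Summing over the period cubes gives $\mathbb E(\alpha\cdot\omega)^2\le C\ell h^{2n+1}|\omega|^2$. ∎
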